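\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Long-Run Fairness in Stochastic Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient manipulation methods for multi-task learning (MTL), such as MGDA, Nash-MTL and FairGrad, divide the progress of each step fairly among the tasks. Their theory guarantees Pareto stationarity, but does not say which trade-off the trained model makes. We study this question for mini-batch training with normalized steps. The iterates keep moving along the Pareto front even as the batch size tends to infinity, and for strongly convex losses we find the exact differential equation that they follow in its interior. It holds in fixed dimension, for arbitrary nondegenerate noise, and for every conflict-avoidant rule that divides progress continuously. We draw three conclusions. First, no such rule can reach a prescribed interior trade-off regardless of the noise. Second, every smooth flow can occur, and with three quadratic tasks the iterates can circle on the front forever. Third, in multi-task least squares, $\alpha$-fair gradients optimize the loss $\sum_i l_i^{1/(1+\alpha)}$, which gives harder tasks \emph{less} weight. For $\alpha\le1$, FairGrad converges almost surely to the minimizer of this loss from every initialization. For every $\alpha>1$, it can abandon one of two perfectly symmetric tasks.
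\end{abstract}

\section{Introduction}

Multi-task learning (MTL) trains one model on several losses. When their gradients conflict, the optimizer has to decide how much each task gains from a step. MGDA maximizes the smallest rate of loss decrease \citep{desideri2012,sener2018}, and Nash-MTL maximizes the product of the rates \citep{navon2022}. \citet{ban2024} recognized both as cases of $\alpha$-fair resource allocation \citep{mo2000} and proposed FairGrad, in which $\alpha$ sets the notion of fairness. As a separate device, they applied the $\alpha$-fair utility to the losses themselves. They left open how differences in task difficulty affect the final result.

That question is central, because a user receives the final model and not the individual steps. Existing guarantees say that the iterates approach the Pareto stationary set \citep{ban2024,hu2026}, and that growing mini-batches preserve this property for MGDA \citep{liu2024,chen2026}. However, this set contains every trade-off, including the minimizer of each single task. Reaching it says nothing about fairness.

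We show that the long-run trade-off is set by an interaction between the fairness rule and the sampling noise. Reducing the noise slows this interaction down but does not remove it. Our contributions are as follows.

\begin{itemize}
\item We identify a vector field on the Pareto front, equal to the noise charged to each task minus the progress allotted to it. For nonconvex losses, every interior limit of the iterates is a zero of this field (Theorem~\ref{thm:limits}). Hence no continuous conflict-avoidant rule has an interior target that is independent of the noise.

\item For strongly convex losses, we prove that the iterates follow the flow of this field (Theorem~\ref{thm:flow}). Every smooth flow arises in this way. In general these methods therefore minimize no objective at all, and they can fail to converge although the noise vanishes (Theorem~\ref{thm:universal}).

\item We give a condition under which FairGrad does have a hidden objective (Theorem~\ref{thm:potential}). In least squares it unifies the two uses of fairness by \citet{ban2024}: $\alpha$-fair gradients applied to $\beta$-fair losses optimize the $b$-fair loss $\sum_i l_i^{1-b}/(1-b)$, where
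\begin{equation}\label{eq:b}
1-2b=(1-2\beta)\,\frac{1-\alpha}{1+\alpha}.
\end{equation}

\item We prove a sharp threshold at $b=1/2$, which for untransformed losses is proportional fairness. Up to it, the limit is unique. Beyond it, symmetry between tasks can break spontaneously (Theorem~\ref{thm:ls}).
\end{itemize}

\section{Related Work}

\textbf{Gradient Manipulation.} \citet{hu2026} proved rates to Pareto stationarity for all non-conflicting directions in the convex hull of the gradients. They also described FairGrad through conjugate power means, which we use as well. Normalized UPGrad \citep{quinton2024} is another member of their class. \citet{zhao2026} identified a single step of Nash-MTL with risk budgeting. Our equilibrium condition has a similar form, but it concerns the noise and the final model. Empirically, \citet{kurin2022} and \citet{xin2022} found little advantage over scalarization, and \citet{fan2023} pointed to unequal gradient noise as a source of imbalance among tasks.

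\textbf{Stochastic Multi-Objective Optimization.} Mini-batch MGDA is biased and can fail to reach Pareto stationarity at a fixed batch size \citep{zhou2022,fernando2023}. Remedies include tracking the gradients \citep{fernando2023}, double sampling \citep{chen2023,xiao2023}, and growing batches \citep{liu2024}. For linearly growing batches, \citet{chen2026} obtained the rate $\widetilde O(1/T)$ for the squared stationarity measure. These works bound the bias or remove it. We compute its leading term along the front, which the stationarity measure cannot detect, and determine what it accumulates to.

\textbf{Slow Motion Along Equilibria.} Noise is known to move SGD along a manifold of minimizers \citep{li2022}, by the theory of \citet{katzenberger1991}. That theory expands a smooth vector field around the manifold. Our update is discontinuous on the Pareto set, so we use a convexity inequality instead. The martingale arguments are standard in stochastic approximation \citep{benaim1999}. Theorem~\ref{thm:universal} is in the spirit of the theorem that market excess demand is essentially arbitrary \citep{debreu1974}.

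\section{Preliminaries}

\subsection{Losses and the Pareto Set}

There are $K\ge2$ losses $l=(l_1,\dots,l_K)$ on $\R^m$, with $m\ge K$ and gradient matrix $G=[g_1,\dots,g_K]$. Let $\Delta\subset\R^K$ be the probability simplex and $e_i$ the $i$-th coordinate vector. A matrix $A$ is \emph{stationary} if $Aw=0$ for some $w\in\Delta$. The Pareto stationary set is $\cP=\{\theta: G(\theta)\text{ is stationary}\}$. We use the classical rank condition of \citet{smale1973}.

\begin{assumption}\label{ass:rank}
The gradients are locally Lipschitz, and $G(\theta)$ has rank $K-1$ for every $\theta\in\cP$.
\end{assumption}

Each $\theta\in\cP$ then has a unique $v=v(\theta)\in\Delta$ with $G(\theta)v=0$. The \emph{interior} $\cP^\circ$ consists of the points where all entries of $v$ are positive. Let $P_\theta\ne0$ be the orthogonal projection onto the orthogonal complement of the range of $G(\theta)$. Both $v$ and $P_\theta$ are continuous on $\cP$.

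\subsection{$\alpha$-Fair and Conflict-Avoidant Directions}

A \emph{conflict-avoidant rule} measurably assigns a weight $\hat w\in\Delta$ and a direction $d$ to a point $\theta$ and a matrix $\hG=[\hat g_1,\dots,\hat g_K]$ of gradient estimates. If $\hG$ is stationary, then $\hG\hat w=0$ and $d=0$. Otherwise,
\[
d=\frac{\hG\hat w}{\|\hG\hat w\|},\qquad \hG^\top d\ge0,
\qquad\text{and we call}\quad \hat n=\frac{\hG^\top d}{\|\hG\hat w\|}\quad\text{the \emph{share vector}.}
\]
The share vector records how the step divides progress among the tasks, and $\hat w^\top\hat n=1$.

Write $u_\alpha(x)=x^{1-\alpha}/(1-\alpha)$, with $u_1=\log$. For $0<\alpha<\infty$, FairGrad maximizes $\sum_i u_\alpha(\hat g_i^\top d)$ over the unit ball, subject to $\hG^\top d\ge0$. If $\hG$ is not stationary, the maximizer has unit length and positive rates. Its first-order condition gives $\hat w_i\propto(\hat g_i^\top d)^{-\alpha}$, so
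\begin{equation}\label{eq:share}
\hat n_i=\hat w_i^{-1/\alpha}\Big/\sum_j\hat w_j^{1-1/\alpha}.
\end{equation}
The case $\alpha=1$ is Nash-MTL. By $\alpha=\infty$ we mean MGDA with unit steps, for which $\hat n_i\ge1$, with equality if $\hat w_i>0$. Expressions in $\alpha$ are then read as limits. We keep the unit length prescribed by the ball constraint. Algorithm~1 of \citet{ban2024} multiplies this direction by a scalar, which is constant when $\alpha=1$ and depends on $\hG$ otherwise.

\begin{definition}
A rule is \emph{regular} if there is a continuous $n:\cP^\circ\to\R^K$ such that $\hat n\to n(\bar\theta)$ whenever $\bar\theta\in\cP^\circ$ and $(\theta,\hG)\to(\bar\theta,G(\bar\theta))$ with $\hG$ not stationary.
\end{definition}

In this limit, every rule satisfies $\|\hG\hat w\|\le\max_i\hat g_i^\top d\le\|\hG v\|/\min_i v_i\to0$, and so $\hat w\to v$. Hence $v^\top n=1$, and FairGrad is regular with $n_i\propto v_i^{-1/\alpha}$ for all $\alpha\in(0,\infty]$. The definition also allows shares that depend continuously on the gradient norms or on the exact losses.

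\subsection{Mini-Batch Training}

At step $t$, the rule is applied to a fresh estimate $\hG_{B_t}(\theta_t)$ with batch size $B_t$, and
\[
\theta_{t+1}=\theta_t-\eta_t d_t .
\]
We require a central limit theorem for the estimates.

\begin{assumption}\label{ass:noise}
There are centered Gaussian matrices $Z_\theta\in\R^{m\times K}$, with nonsingular covariance continuous in $\theta$, such that the following holds. If $\theta_j\to\theta$ and $B_j\to\infty$, then $X_j=\sqrt{B_j}\,(\hG_{B_j}(\theta_j)-G(\theta_j))$ converges in law to $Z_\theta$, and $\limsup_j\E\|X_j\|^2<\infty$.
\end{assumption}

This holds for averages of i.i.d.\ unbiased gradient matrices that are mean-square continuous in $\theta$ and have nonsingular covariance. The noise may be anisotropic and correlated across tasks. The next assumption fixes the schedule.

\begin{assumption}\label{ass:steps}
The sequences $\eta_t\in(0,1]$ and $B_t\to\infty$ are deterministic, $\sum_t\eta_t^2<\infty$, and $\sum_t\gamma_t=\infty$, where $\gamma_t=\eta_t/\sqrt{B_t}$.
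\end{assumption}

An example is $\eta_t\asymp t^{-2/3}$ and $B_t\asymp t^{1/2}$. Assumptions~\ref{ass:rank}, \ref{ass:noise} and~\ref{ass:steps} are in force throughout, except in the statements about constant batch sizes.

\section{Noise as a Resource in MTL}

For $\theta\in\cP$, define a norm on task weights by
\[
N_\theta(w)=\E\|P_\theta Z_\theta w\|.
\]
It measures the part of the weighted noise that is orthogonal to all true gradients. If $w\neq0$, then $P_\theta Z_\theta w\ne0$ almost surely. By dominated convergence, the gradient $\nabla N_\theta(w)$ in $w$ exists there and is jointly continuous in $(\theta,w)$. For a regular rule, our main object is the following equation on $\cP^\circ$:
\begin{equation}\label{eq:flow}
\frac{d}{d\tau}\,l(\theta)=F(\theta):=\nabla N_\theta(v)-N_\theta(v)\,n(\theta),\qquad v=v(\theta).
\end{equation}

\subsection{Analogy}

\textbf{Capacity.} At a Pareto stationary point there is no common descent direction, so there is nothing to allocate. A mini-batch nevertheless shows one, because its gradients do not cancel exactly. This apparent capacity has mean close to $N_\theta(v)/\sqrt B$. The rule distributes it according to $n$, which gives the second term of $F$.

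\textbf{Payment.} The step is correlated with the noise that produced it, so the measured progress differs from the true progress. For task $i$, the mean difference is close to $\partial_iN_\theta(v)/\sqrt B$, which gives the first term. Euler's identity yields $v^\top F=0$. Thus payments and allocations balance, and the net effect is a transfer between tasks. This is only an interpretation, and the proofs do not rely on it.

\subsection{Toy Example}

Take $l_1=\frac12\|\theta+e_1\|^2$ and $l_2=\frac12\|\theta-e_1\|^2$ on $\R^2$, with independent Gaussian gradient noise of covariance $\sigma_i^2I/B$. The origin is the fair solution, and full-batch FairGrad started there never moves. By Theorem~\ref{thm:potential} and Lemma~\ref{lem:bounded} below, mini-batch FairGrad converges almost surely to the Pareto point with
\[
l_2/l_1=(\sigma_2/\sigma_1)^{4\alpha/(1+\alpha)} .
\]
If $\sigma_2=3\sigma_1$, this ratio is $9$ under proportional fairness, about $18.7$ under minimum potential delay fairness ($\alpha=2$), and $81$ under max-min fairness. The absolute size of the noise plays no role.

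\section{Theoretical Analysis}

All of our results rest on one inequality. For $\mu\in\R^K$, let
\[
h_B(\theta,\mu)=\sqrt B\;\E\ip{G(\theta)\mu}{d}
\]
be the rescaled rate at which a step from $\theta$ with batch size $B$ decreases $\mu^\top l$. Let $M(w)=(\frac1K\sum_iw_i^q)^{1/q}$ be the power mean of order $q=1-1/\alpha$. It is the geometric mean if $q=0$, and it is extended continuously to $\R_+^K$. Complete proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:drift}
Let $\theta_j\to\bar\theta$, $B_j\to\infty$ and $\mu_j\to\mu\in(0,\infty)^K$. Put $h_j=h_{B_j}(\theta_j,\mu_j)$, and evaluate $v$, $n$ and $N$ at $\bar\theta$.
\begin{itemize}
\item[(a)] If $\bar\theta\notin\cP$, then $\liminf_j h_j/\sqrt{B_j}>0$ for every conflict-avoidant rule.
\item[(b)] If $\bar\theta\in\cP^\circ$ and the rule is regular, then $\liminf_jh_j\ge(\mu^\top n)\,N(v)-N(\mu)$.
\item[(c)] If $\bar\theta\in\cP$ and the rule is FairGrad, then $\liminf_jh_j\ge \frac{M(\mu)}{M(v)}N(v)-N(\mu)$. The bound is $+\infty$ if $M(v)=0$.
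\end{itemize}
\end{lemma}

\begin{proof}[Proof sketch]
The true progress is the measured progress minus its noise. Either the measured progress dominates, or $d$ is asymptotically orthogonal to all true gradients. In the second case the noise term is at most $N(\mu)$. The apparent capacity is at least the norm of a shifted copy of $P_{\bar\theta}Z_{\bar\theta}v$, and a shift cannot reduce the mean norm of a symmetric vector.
\end{proof}

The first consequence needs no convexity.

\begin{theorem}[Possible limits]\label{thm:limits}
For a regular rule, the following holds almost surely. If $\theta_t$ converges to a point $\theta^\star$, then $\theta^\star\in\cP$, and $F(\theta^\star)=0$ if $\theta^\star\in\cP^\circ$.
\end{theorem}

Suppose, for instance, that the tasks have independent noise with covariances $\sigma_i^2S$. Then $N(w)$ is proportional to $(\sum_i\sigma_i^2w_i^2)^{1/2}$, and $F=0$ becomes $n_i\propto\sigma_i^2v_i$. The vectors $n$ and $v$ do not depend on the noise. So fix any regular rule and any target in $\cP^\circ$, such as an interior minimax or bargaining solution. \emph{For all but at most one ratio $\sigma_1:\dots:\sigma_K$, the probability of converging to the target is zero.}

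To describe the whole trajectory, we add a convexity assumption.

\begin{assumption}\label{ass:convex}
Each $l_i$ is strongly convex with Lipschitz gradient, and $\E\|\hG_B(\theta)-G(\theta)\|^2\le C(1+\|\theta\|^2)/B$ for some constant $C$.
\end{assumption}

\begin{theorem}[Motion on the front]\label{thm:flow}
Suppose Assumption~\ref{ass:convex} holds and the rule is regular. Let $z_t$ be a point of $\cP$ nearest to $\theta_t$. Almost surely $\|\theta_t-z_t\|\to0$, and for every compact $D\subset\cP^\circ$ and every $T>0$,
\[
\lim_{s\to\infty}\ \sup_t\ \Big\|l(\theta_t)-l(\theta_s)-\sum_{k=s}^{t-1}\gamma_kF(z_k)\Big\|=0 .
\]
The supremum is over all $t\ge s$ such that $\sum_{k=s}^{t-1}\gamma_k\le T$ and $z_s,\dots,z_{t-1}\in D$.
\end{theorem}

\begin{proof}[Proof sketch]
The bound in Lemma~\ref{lem:drift}(b) vanishes at $\mu=v$ and has gradient $-F$ there. Perturbing $\mu$ in both directions turns it into a two-sided estimate. The error in that estimate is the rate of decrease of a merit function, and the merit function tends to zero.
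\end{proof}

Training is therefore an Euler scheme for \eqref{eq:flow}, with time $\tau=\sum_t\gamma_t$ and vanishing error. This explains the condition $\sum_t\gamma_t=\infty$: without it, the flow is given only a finite time to act. One might hope that \eqref{eq:flow} always descends some hidden objective. The next theorem shows that it need not.

\begin{theorem}[Every flow occurs]\label{thm:universal}
Let $m=K$ and $l_i(\theta)=\frac12\|\theta-e_i\|^2$, so that $\cP=\Delta$. Fix a regular rule whose share function $n$ is smooth and positive, such as FairGrad with any $\alpha\in(0,\infty]$.
\begin{itemize}
\item[(i)] Let $D\subset\cP^\circ$ be compact, and let $Y$ be a smooth vector field tangent to $\Delta$ and defined near $D$. There are $\epsilon>0$ and smooth per-sample losses with means $l_i$ for which \eqref{eq:flow} reads $\dot\theta=\epsilon Y(\theta)$ on $D$. They are independent across tasks and satisfy Assumptions~\ref{ass:noise} and~\ref{ass:convex}.
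\item[(ii)] If $K\ge3$, these losses can be chosen so that, for every $\theta_0$ and every schedule satisfying Assumption~\ref{ass:steps}, the set of accumulation points of $\theta_t$ is a circle with positive probability.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
The equation $F=\epsilon G^\top Y$ can be solved explicitly for the noise variances. For (ii), we choose a field with an attracting periodic orbit and lift its Lyapunov function to the algorithm.
\end{proof}

\section{Applying the Theory to $\alpha$-Fairness}

FairGrad does have a hidden objective when the noise of each task is determined by its loss.

\begin{theorem}[Hidden objective]\label{thm:potential}
Run FairGrad with $\alpha\in(0,\infty]$ on $C^\infty$ losses. Suppose that, for every $\theta\in\cP$:
\begin{itemize}
\item[(1)] no $\theta'\ne\theta$ satisfies $l(\theta')\le l(\theta)$ coordinatewise, as is the case for strictly convex losses;
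\item[(2)] the columns of $P_\theta Z_\theta$ are independent with covariances $s_i(l_i(\theta))\,S_\theta$.
\end{itemize}
Here $S_\theta$ is common to all tasks, and $s_i$ is a smooth positive function on an open interval containing the range of $l_i$. Define
\[
\Phi=\sum_i\phi_i(l_i),\qquad \phi_i'=s_i^{-\alpha/(1+\alpha)} .
\]
Then, almost surely, if the iterates are bounded, all their accumulation points are critical points of $\Phi$.
\end{theorem}

\begin{proof}[Proof sketch]
The weights $\mu_i=\phi_i'(l_i)$ minimize $N/M$. By Lemma~\ref{lem:drift}(c), $\Phi$ decreases in expectation near every noncritical point of $\cP$, including boundary points.
\end{proof}

If all $s_i$ equal the same constant, then $\Phi$ is the average loss up to an affine change, for \emph{every} $\alpha$. In that case the choice of fairness has no effect on the hidden objective.

We now let the noise come from the data. In \emph{multi-task least squares}, task $i$ draws its own samples $x\sim\mathcal N(0,\Sigma)$ and $y=a_i^\top x+\sigma_i\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $x$. We assume that $\Sigma\succ0$, $\sigma_i>0$, and $a_1,\dots,a_K$ are affinely independent. The test loss is
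\[
l_i(\theta)=\tfrac12\E(x^\top\theta-y)^2=\tfrac12(\theta-a_i)^\top\Sigma(\theta-a_i)+\tfrac12\sigma_i^2,
\]
so $\sigma_i$ measures the difficulty of the task. Let $\hat l_i$ be the mini-batch loss. We apply FairGrad to the gradients of $u_\beta(\hat l_i)$, which is the loss transformation of \citet{ban2024}. The choice $\beta=0$ leaves the losses unchanged.

\begin{theorem}[Fair gradients optimize fair losses]\label{thm:ls}
Consider multi-task least squares with $\alpha\in(0,\infty]$, $\beta\in\R$ and any $\theta_0$. Let $b$ be given by \eqref{eq:b}, and let $\Phi_b=\sum_iu_b(l_i)$. Then Assumptions~\ref{ass:rank} and~\ref{ass:noise} hold, and we have the following.
\begin{itemize}
\item[(i)] Almost surely, the iterates are bounded and accumulate only at critical points of $\Phi_b$.
\item[(ii)] If $b\le1/2$, then $\theta_t$ converges almost surely to the unique minimizer $\theta^\star_b$ of $\Phi_b$. Moreover, for every $\epsilon>0$, every sufficiently large \emph{constant} batch size gives $\limsup_t\|\theta_t-\theta_b^\star\|\le\epsilon$ almost surely, provided that $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
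\item[(iii)] If $b>1/2$, take $K=2$, $\Sigma=I$, $a_2=-a_1=e_1$ and $\sigma_1=\sigma_2=\sigma$ with $\sigma^2<2b-1$. Then $\theta_t$ converges almost surely to one of $0$ and $\pm x^\star e_1$, for some $x^\star\in(0,1)$. Each of $\pm x^\star e_1$ has positive probability. As $\sigma\to0$, the two losses at either of these points tend to $0$ and $2$, while both losses at the origin tend to $1/2$.
\end{itemize}
\end{theorem}

\textbf{Effect of Task Difficulty.} For $\beta=0$ we have $b=\alpha/(1+\alpha)$, and the final weight of task $i$ is proportional to $l_i^{-b}$. Tasks with larger losses receive less weight, and the exponent grows with $\alpha$. The threshold $b=1/2$ is $\alpha=1$.

\textbf{Comparison with Linear Scalarization.} Let $\beta=0$ and $\alpha\le1$, and compare $\theta^\star_b$ with the minimizer of the average loss. Write $M_p$ for the power mean of order $p$. At $\theta_b^\star$, the mean $M_1(l)$ is no smaller and $M_{1-b}(l)$ is no larger, because each point minimizes one of the two. The inequality index $1-M_{1-b}(l)/M_1(l)$ of \citet{atkinson1970} is therefore no smaller. Unless the two points coincide, FairGrad has both a strictly larger average loss and strictly less equal losses by this index.

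\textbf{Choice of $\alpha$ and $\beta$.} To favor tasks with large losses, one needs $b<0$. If $\alpha\ne1$, solving \eqref{eq:b} for $\beta$ achieves any such $b$, with global convergence by (ii). If $\alpha=1$ or $\beta=1/2$, then $b=1/2$ and the other parameter has no effect on the limit.

\section{Conclusion}

We determined the long-run motion of conflict-avoidant mini-batch methods on the Pareto front. A fair division of each step does not by itself give a fair model. The outcome depends on the relative noise of the tasks, and there may be no limit at all. In least squares, fairness of gradients and fairness of losses combine through a single formula, and a sharp threshold separates a unique outcome from broken symmetry.

Our results concern normalized steps without momentum or adaptive preconditioning, and they give no explicit rate or batch size. We have not described the general flow on the boundary of the front, or excluded convergence to the symmetric saddle point in Theorem~\ref{thm:ls}(iii). These questions remain open, as does the size of the effect in deep networks.

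\section*{Impact Statement}

This work is theoretical. It indicates that an optimizer designed for fairness can disadvantage tasks or groups with noisier data, so fairness should be checked on the trained model.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The Drift Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $\hG_j$, $\hat w_j$, $d_j$ and $\hat n_j$ describe a step from $\theta_j$ with batch size $B_j$, and let $X_j$ be as in Assumption~\ref{ass:noise}. Put
\[
x_j=\hG_j^\top d_j\ge0,\qquad \rho_j=\|\hG_j\hat w_j\|=\hat w_j^\top x_j,\qquad A_j=\sqrt{B_j}\,\mu_j^\top x_j .
\]
With $c=\frac12\min_i\mu_i$, we have for large $j$
\begin{equation}\label{eq:split}
h_j=\E A_j-\E\ip{X_j\mu_j}{d_j},\qquad A_j\ge c\sqrt{B_j}\,\|x_j\|_1\ge c\sqrt{B_j}\,\rho_j .
\end{equation}
The term $\E\ip{X_j\mu_j}{d_j}$ is bounded for large $j$.

For (a), note that $\rho_j\ge\min_{w\in\Delta}\|G(\theta_j)w\|-\|X_j\|/\sqrt{B_j}$. The minimum has a positive limit, so the claim follows from \eqref{eq:split}.

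For (b) and (c), write $\bar G=G(\bar\theta)$, $P=P_{\bar\theta}$ and $Z=Z_{\bar\theta}$. Pass to a subsequence along which $h_j$ tends to its lower limit. We may assume that this limit is not $+\infty$, so that $\E A_j$ is bounded.

\emph{Step 1: localization.} By \eqref{eq:split}, $x_j\to0$ and $\rho_j\to0$ in probability. Also $\hG_j\to\bar G$ in probability, so $\bar G^\top d_j\to0$ and $\bar G\hat w_j\to0$ in probability. The map $\bar G^\top$ is injective on the range of $I-P$, and $\|d_j\|\le1$. Hence $(I-P)d_j\to0$ in $L^2$. Since $v$ is the only zero of $\bar G$ in the compact set $\Delta$, we also get $\hat w_j\to v$ in probability.

\emph{Step 2: the noise term.} By the Cauchy--Schwarz inequality,
\[
\E\ip{X_j\mu_j}{d_j}\le\E\|PX_j\mu_j\|+\big(\E\|X_j\mu_j\|^2\big)^{1/2}\big(\E\|(I-P)d_j\|^2\big)^{1/2}.
\]
The second moment bound gives uniform integrability, so the right side tends to $N(\mu)$.

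\emph{Step 3: the shares.} Let $T^\star=\mu^\top n$ in case (b) and $T^\star=M(\mu)/M(v)$ in case (c). In both cases $T^\star>0$. Fix $0<T<T^\star$. We claim that
\begin{equation}\label{eq:T}
\mathbb P\big(A_j\ge T\sqrt{B_j}\,\rho_j\big)\to1 .
\end{equation}
If $\hG_j$ is stationary, both sides of the inequality vanish. Otherwise $A_j=(\mu_j^\top\hat n_j)\sqrt{B_j}\,\rho_j$. In case (b), the claim now follows from regularity.

In case (c) with $\alpha<\infty$, equation \eqref{eq:share} says that $\hat n_j=\nabla M(\hat w_j)/M(\hat w_j)$. Since $q\le1$, the function $M$ is concave. It is also homogeneous of degree one, so $\mu_j^\top\nabla M(\hat w_j)\ge M(\mu_j)$. Thus $\mu_j^\top\hat n_j\ge M(\mu_j)/M(\hat w_j)$. For $\alpha=\infty$, the same inequality follows from $\hat n_j\ge\one$. Continuity of $M$ and Step~1 give \eqref{eq:T}.

\emph{Step 4: the capacity.} Let $P_j$ be the orthogonal projection onto the orthogonal complement of $\{G(\theta_j)w:\one^\top w=0\}$. The kernel of $\bar G$ is spanned by $v$, and $\one^\top v=1$. So $\bar G$ maps $\one^\perp$ bijectively onto its range, and $P_j\to P$. The vector $y_j=\sqrt{B_j}\,P_jG(\theta_j)v$ is deterministic. Since $\one^\top(\hat w_j-v)=0$,
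\[
\sqrt{B_j}\,\rho_j\ge\sqrt{B_j}\,\|P_j\hG_j\hat w_j\|=\|y_j+P_jX_j\hat w_j\| .
\]
By Slutsky's lemma, $P_jX_j\hat w_j$ converges in law to $PZv$. If $y_j$ were unbounded, then \eqref{eq:T} would give $A_j\to\infty$ in probability along a subsequence, although $\E A_j$ is bounded. So we may assume that $y_j\to y$. Fatou's lemma for convergence in law and the symmetry of $Z$ give
\[
\liminf_j\E A_j\ge T\,\E\|y+PZv\|=\tfrac T2\,\E\big(\|PZv+y\|+\|PZv-y\|\big)\ge T\,N(v).
\]
Combine this with Step~2 and let $T\uparrow T^\star$.
\end{proof}

\subsection{From Drift to Trajectories}

Call $(\Phi,u)$ a \emph{test pair} if $\Phi:\R^m\to\R$ is locally Lipschitz, $u:\R^m\to\R^m$ is measurable and locally bounded, and for each $R$ there is $L$ such that
\[
\Phi(\theta')\le\Phi(\theta)+\ip{u(\theta)}{\theta'-\theta}+L\|\theta'-\theta\|^2\qquad\text{for }\|\theta\|\le R,\ \|\theta'-\theta\|\le1 .
\]
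When $\Phi$ has a locally Lipschitz gradient, we take $u=\nabla\Phi$. Write $H_B(\theta)=\sqrt B\,\E\ip{u(\theta)}{d}$ and $H_k=H_{B_k}(\theta_k)$, and let $\mathcal F_k$ be the history before the $k$-th batch is drawn. For fixed $R$, the martingale
\[
W_t=\sum_{k<t}\mathbb I\{\|\theta_k\|\le R\}\big(\eta_k\ip{u(\theta_k)}{d_k}-\gamma_kH_k\big)
\]
has increments bounded by a constant times $\eta_k$. Define
\[
\delta_s=\sup_{t\ge t'\ge s}|W_t-W_{t'}|+L\sum_{k\ge s}\eta_k^2 .
\]
By martingale convergence, $\delta_s\downarrow0$ almost surely. By Doob's inequality, $\E[\delta_s\mid\mathcal F_s]$ is bounded by a deterministic sequence tending to zero. Summing the defining inequality gives
\begin{equation}\label{eq:path}
\Phi(\theta_t)\le\Phi(\theta_s)-\sum_{k=s}^{t-1}\gamma_kH_k+\delta_s\qquad\text{if }\|\theta_s\|,\dots,\|\theta_{t-1}\|\le R .
\end{equation}
Each proof below uses only countably many test pairs and radii.

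Call $\bar\theta$ a \emph{descent point} if there are $c>0$ and $B_0$ such that $H_B\ge c$ on a fixed neighborhood of $\bar\theta$ for all $B\ge B_0$. It suffices that $\liminf_jH_{B_j}(\theta_j)>0$ for all sequences $\theta_j\to\bar\theta$ and $B_j\to\infty$. Indeed, if $\bar\theta$ is not a descent point, we can choose $\|\theta_j-\bar\theta\|\le1/j$ and $B_j\ge j$ with $H_{B_j}(\theta_j)<1/j$.

On a compact set of descent points, $c$ and $B_0$ can be chosen uniformly. By \eqref{eq:path} and $\sum_k\gamma_k=\infty$, almost surely the iterates do not remain in such a set forever.

\begin{lemma}\label{lem:trap}
Let $\Omega$ be compact, and suppose that every point of $\Omega$ with $\Phi>a$ is a descent point.
\begin{itemize}
\item[(i)] Almost surely, if $\theta_t\in\Omega$ for all large $t$, then $\limsup_t\Phi(\theta_t)\le a$. For each $a'>a$, the same holds with $a'$ in place of $a$ for every sufficiently large constant batch size.
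\item[(ii)] Suppose also that $a=\min_\Omega\Phi<\min_{\partial\Omega}\Phi$, and that every $\hG_B(\theta)$ has full support. Then, for every $\theta_0$, with positive probability $\theta_t\in\Omega$ for all large $t$ and $\Phi(\theta_t)\to a$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $a'>a$. On $\Omega\cap\{\Phi\ge a'\}$ we have $H_B\ge c>0$ for $B\ge B_0$. Hence $\Phi(\theta_t)<a'$ infinitely often. Let $t$ be large with $\Phi(\theta_t)\ge a'$, and let $t'-1$ be the last earlier index at which $\Phi<a'$. Then \eqref{eq:path} and the local Lipschitz property give
\begin{equation}\label{eq:exit}
\Phi(\theta_t)\le\Phi(\theta_{t'})+\delta_{t'}\le a'+C\eta_{t'-1}+\delta_{t'} .
\end{equation}
Thus $\limsup_t\Phi(\theta_t)\le a'$. In place of $B_t\to\infty$, this argument used only that $B_t\ge B_0$ eventually. Both claims follow.

(ii) Choose $a<a'<\min_{\partial\Omega}\Phi$. The set $O=\{\theta\in\operatorname{int}\Omega:\Phi(\theta)<a'\}$ is open and nonempty. Suppose that $\theta_s\in O$ with $s$ large, and that $t>s$ is the first later index with $\theta_t\notin\Omega$. Then \eqref{eq:exit} holds for some $t'>s$, while $\theta_t$ is within $\eta_{t-1}$ of $\partial\Omega$. This forces $\delta_s\ge\frac12(\min_{\partial\Omega}\Phi-a')$. By Markov's inequality, for large $s$ the conditional probability of ever leaving $\Omega$ is at most $1/2$.

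It remains to show that $\mathbb P(\theta_s\in O)>0$ for all large $s$. Fix $z\in O$. Consider the deterministic path from $\theta_0$ that takes a step of length $\eta_k$ toward $z$, in any direction if it is at $z$. It converges to $z$, since $\eta_k\to0$ and $\sum_k\eta_k=\infty$. If all columns of $\hG$ are near a given unit vector, then so is $d$. By full support, the first $s$ steps of the algorithm are therefore arbitrarily close to those of this path with positive probability. Part (i) completes the proof.
\end{proof}

\begin{lemma}\label{lem:bounded}
Under Assumption~\ref{ass:convex}, there are $R$ and $B_0$ such that $\limsup_t\|\theta_t\|\le R$ almost surely, provided that $B_t\ge B_0$ eventually. This remains true if the columns of $\hG$ are multiplied by positive random factors before the rule is applied.
\end{lemma}

\begin{proof}
There are $0<c<C$ and $R\ge1$ such that $\ip{g_i}{\theta}\ge2c\|\theta\|^2$ and $\|g_i\|\le(C-c)\|\theta\|$ whenever $\|\theta\|\ge R$. Uniformly over such $\theta$, the event $\|\hG-G\|\le c\|\theta\|$ has probability $1-O(1/B)$. On this event, every convex combination $p$ of the columns satisfies $\ip{p}{\theta}\ge c\|\theta\|^2$ and $\|p\|\le C\|\theta\|$. With or without rescaling, $d=p/\|p\|$ for some such $p$, so $\ip{d}{\theta}\ge(c/C)\|\theta\|$. Off the event, $\ip d\theta\ge-\|\theta\|$.

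For $\Phi=(1+\|\theta\|^2)^{1/2}$ and all large $B$, it follows that $H_B$ is bounded below by a positive constant on $\{\|\theta\|\ge R\}$. This $\Phi$ has bounded gradient and Hessian, so \eqref{eq:path} holds with no restriction on the iterates. The proof of Lemma~\ref{lem:trap}(i) now applies with $\Omega=\R^m$.
\end{proof}

\subsection{Limits and Motion on the Front}

For $\bar\theta\in\cP^\circ$, the identity $v^\top n=1$ gives the expansion
\begin{equation}\label{eq:expand}
(\mu^\top n)N(v)-N(\mu)=-(\mu-v)^\top F(\bar\theta)+o(\|\mu-v\|).
\end{equation}
By joint continuity of $\nabla N$, it is uniform on compact subsets of $\cP^\circ$.

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
If $\bar\theta\notin\cP$, take $\mu=\one$. If $\bar\theta\in\cP^\circ$ and $F(\bar\theta)\ne0$, take $\mu=v-\epsilon F(\bar\theta)$, with $\epsilon>0$ so small that $\mu$ and the quantity \eqref{eq:expand} are positive. In either case, Lemma~\ref{lem:drift} shows that $\bar\theta$ is a descent point for $\Phi=\mu^\top l$. So $\bar\theta$ has an open neighborhood in which the iterates almost surely do not remain forever. Countably many of these neighborhoods cover all such points, and almost surely none of them contains a limit of the sequence.
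\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
We use the dual form of a merit function of \citet{tanabe2024}:
\[
V(\theta)=\min_{w\in\Delta}\Big(w^\top l(\theta)-\min_{z}w^\top l(z)\Big)\ge0 .
\]
By convexity, $V$ vanishes exactly on $\cP$. Let $\mu(\theta)$ be a measurable choice of minimizing weight. Using the weight $\mu(\theta)$ as a competitor at $\theta'$ shows that $(V,G\mu)$ is a test pair. If $\theta_j\to\bar\theta\in\cP$, then every accumulation point $w$ of $\mu(\theta_j)$ is a minimizing weight at $\bar\theta$, so $G(\bar\theta)w=0$. Hence $\mu(\theta_j)\to v(\bar\theta)$.

\emph{Step 1: approach to $\cP$.} By Lemma~\ref{lem:bounded}, the iterates eventually lie in a fixed closed ball $\Omega$. For $\epsilon>0$, consider the test pair $(V+\epsilon\one^\top l,\ G(\mu+\epsilon\one))$. Apply Lemma~\ref{lem:drift}(a) along subsequences on which $\mu(\theta_j)$ converges. It shows that every point outside $\cP$ is a descent point. Lemma~\ref{lem:trap}(i) with $a=\epsilon\max_\Omega\one^\top l$ then gives
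\[
\limsup_tV(\theta_t)\le\epsilon\big(\max_\Omega\one^\top l-\min_\Omega\one^\top l\big).
\]
Letting $\epsilon\to0$ along a sequence yields $V(\theta_t)\to0$. By compactness, $\|\theta_t-z_t\|\to0$.

\emph{Step 2: a two-sided estimate.} Fix $D$ and $0<\epsilon<\min_{z\in D}\min_iv_i(z)$. Apply Lemma~\ref{lem:drift}(b) with the weights $\mu(\theta)\pm\epsilon e_i$, and use \eqref{eq:expand}. We obtain $\omega(\epsilon)>0$, with $\omega(\epsilon)\to0$ as $\epsilon\to0$, such that
\[
h_B(\theta,\mu(\theta)\pm\epsilon e_i)\ge\mp\epsilon F_i(z)-\epsilon\,\omega(\epsilon)
\]
whenever $z\in D$, $\|\theta-z\|$ is small enough and $B$ is large enough. To see this, choose $\epsilon\,\omega(\epsilon)$ strictly larger than the uniform remainder in \eqref{eq:expand}. A sequence of violations with $\|\theta-z\|\to0$ and $B\to\infty$ would have a subsequence converging to a point of $D$, contradicting the lemma. Since $h_B$ is linear in the weight, the two signs together give
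\begin{equation}\label{eq:two}
|h_B(\theta,e_i)+F_i(z)|\le\frac1\epsilon\,h_B(\theta,\mu(\theta))+\omega(\epsilon).
\end{equation}

\emph{Step 3: summation.} Apply \eqref{eq:path} to $V$, $l_i$ and $-l_i$. As $s\to\infty$, uniformly in $t\ge s$,
\[
\sum_{k=s}^{t-1}\gamma_kh_{B_k}(\theta_k,\mu(\theta_k))\le V(\theta_s)+\delta_s=o(1),\qquad
l_i(\theta_t)-l_i(\theta_s)=-\sum_{k=s}^{t-1}\gamma_kh_{B_k}(\theta_k,e_i)+o(1).
\]
Multiply \eqref{eq:two} at $(\theta_k,z_k)$ by $\gamma_k$ and sum over $k$. The $i$-th coordinate of the error in the theorem is then at most $T\omega(\epsilon)+o(1)$ in absolute value. Let $s\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Arbitrary Flows and Cycles}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Here $G(\theta)w=(\one^\top w)\theta-w$. On $\Delta$, the matrix $G$ has rank $K-1$, $v(\theta)=\theta$, and $P_\theta=P=\one\one^\top/K$. Let $\Pi$ be the orthogonal projection onto the hyperplane $\{\one^\top\theta=1\}$.

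(i) Let $f=G^\top Y$, so that $v^\top f=0$. Choose $\epsilon>0$ with $n+\epsilon f>0$ near $D$. Choose smooth positive functions $\sigma_i$ on the hyperplane, constant outside a compact set, such that
\[
\sigma_i(\theta)^2=\frac\pi2\cdot\frac{n_i(\theta)+\epsilon f_i(\theta)}{\theta_i}\qquad\text{on }D .
\]
With independent $\zeta_i\sim\mathcal N(0,I_K)$, define the per-sample losses
\[
l_i(\theta)+\sigma_i(\Pi\theta)\ip{\zeta_i}{\theta-\Pi\theta}+\ip{\zeta_i}{\Pi\theta}.
\]
Their gradient noise is
\[
\sigma_i(\Pi\theta)P\zeta_i+(I-P)\zeta_i+\ip{P\zeta_i}{\theta-\Pi\theta}\nabla\sigma_i(\Pi\theta),\qquad\text{where }\nabla\sigma_i\in\one^\perp .
\]
As a linear function of $\zeta_i$, this is block triangular and invertible. It is continuous in $\theta$ and has norm $O(1+\|\theta\|)$. So Assumptions~\ref{ass:noise} and~\ref{ass:convex} hold, and $\hG_B(\theta)$ has full support.

On $D$ we have $N_\theta(w)=(\frac2\pi\sum_i\sigma_i^2w_i^2)^{1/2}$. Hence $N_\theta(v)^2=v^\top(n+\epsilon f)=1$ and $\nabla N_\theta(v)=n+\epsilon f$. Therefore $F=\epsilon G^\top Y$. Since $G^\top$ is injective on $\one^\perp$, equation \eqref{eq:flow} is $\dot\theta=\epsilon Y$.

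(ii) Let $\Gamma\subset\cP^\circ$ be a circle with center $o$, and let $J$ generate the rotations of its plane. On the hyperplane, put $\psi=\frac12\operatorname{dist}(\cdot,\Gamma)^2$. Let $D\subset\cP^\circ$ be a thin closed tube around $\Gamma$. Then $\psi$ is smooth near $D$, and $\nabla\psi\neq0$ on $D\setminus\Gamma$. Apply (i) with $Y(\theta)=-\nabla\psi(\theta)+J(\theta-o)$. Since $\psi$ is invariant under these rotations, $\ip{\nabla\psi}{Y}=-\|\nabla\psi\|^2$.

Near $\Omega=\{\theta:\Pi\theta\in D,\ \|\theta-\Pi\theta\|\le1\}$, define
\[
\Phi(\theta)=\tfrac12\|\theta-\Pi\theta\|^2+\kappa\,\psi(\Pi\theta),
\]
and extend it smoothly to $\R^K$. Near $\Omega$ we have $\nabla\Phi=G\mu$ with $\mu=\Pi\theta-\kappa\nabla\psi(\Pi\theta)$, which is positive for small $\kappa>0$. Points of $\Omega\setminus D$ are not in $\cP$, so they are descent points by Lemma~\ref{lem:drift}(a).

On $D$, the norm $N_\theta$ is smooth near $v$, so the remainder in \eqref{eq:expand} is uniformly $O(\|\mu-v\|^2)$. Using $G\nabla\psi=-\nabla\psi$, the bound in Lemma~\ref{lem:drift}(b) equals
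\[
\kappa\epsilon\ip{G\nabla\psi}{Y}+O(\kappa^2\|\nabla\psi\|^2)=\big(\kappa\epsilon+O(\kappa^2)\big)\|\nabla\psi\|^2 .
\]
For small $\kappa$, every point of $\Omega\setminus\Gamma$ is therefore a descent point. Also $\Phi=0$ on $\Gamma$ and $\Phi>0$ on the rest of $\Omega$, which includes $\partial\Omega$. By Lemma~\ref{lem:trap}(ii), $\operatorname{dist}(\theta_t,\Gamma)\to0$ with positive probability.

On this event, $z_t=\Pi\theta_t\in D$ for large $t$. Since $l_i(\theta)-l_j(\theta)=\ip{e_j-e_i}{\theta}$, Theorem~\ref{thm:flow} gives
\[
z_t-z_s=\epsilon\sum_{k=s}^{t-1}\gamma_kY(z_k)+o(1),
\]
uniformly over $\sum_{k=s}^{t-1}\gamma_k\le T$. Since $\gamma_k\to0$, the discrete Gr\"onwall inequality shows that on such a window $z_t$ stays within $o(1)$ of the solution of $\dot z=\epsilon Y(z)$ started at the point of $\Gamma$ nearest to $z_s$. That solution goes around $\Gamma$ in time $2\pi/\epsilon$. Taking $T>2\pi/\epsilon$ shows that every point of $\Gamma$ is an accumulation point.
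\end{proof}

\subsection{The Hidden Objective of FairGrad}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
We have $\nabla\Phi=G\mu$, where $\mu_i=s_i(l_i)^{-\alpha/(1+\alpha)}$ is continuous and positive.

\emph{Step 1: every noncritical point $\bar\theta$ is a descent point.} If $\bar\theta\notin\cP$, use Lemma~\ref{lem:drift}(a). If $\bar\theta\in\cP$, condition (2) shows that $N(w)$ is a positive multiple of $(\sum_is_iw_i^2)^{1/2}$. Consider the strictly convex function $\sum_is_iw_i^2$ on the convex set $\{w\ge0:M(w)\ge M(\mu)\}$. Its gradient at $\mu$ has entries $2s_i\mu_i=2\mu_i^{-1/\alpha}$, so it is a positive multiple of $\nabla M(\mu)$. Hence $\mu$ is the unique minimizer. Since $G(\bar\theta)\mu\ne0$, the vector $v$ is not proportional to $\mu$. So either $M(v)=0$, or
\[
\frac{M(\mu)}{M(v)}N(v)=N\Big(\frac{M(\mu)}{M(v)}\,v\Big)>N(\mu).
\]
In both cases, Lemma~\ref{lem:drift}(c) gives the claim.

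From now on, consider a run that stays in a closed ball $\Omega$ of integer radius about the origin.

\emph{Step 2: $\Phi(\theta_t)$ converges.} By Sard's theorem, the critical values of $\Phi$ on $\Omega$ form a compact null set. If $\Phi(\theta_t)$ did not converge, it would cross some interval $[a,a']$ free of these values upward infinitely often, where $a<a'$. On $\Omega\cap\{a\le\Phi\le a'\}$ we have $H_B>0$ for large $B$. By \eqref{eq:path}, applied from the step after the last value below $a$, a late crossing ends at a value of at most $a+o(1)$. This is a contradiction.

\emph{Step 3: accumulation points are critical.} Suppose that $\bar\theta$ is a noncritical accumulation point. Let $U$ be a small closed ball around it on which $H_B\ge c>0$ for large $B$. The iterates cannot remain in $U$. So there are indices $r_j<t_j$ with $r_j\to\infty$ such that $\theta_{r_j}\to\bar\theta$, $t_j$ is the first exit from $U$ after $r_j$, and $\theta_{t_j}\to\theta'\in\partial U$. Step~2 and \eqref{eq:path} give
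\[
\sum_{k=r_j}^{t_j-1}\gamma_kH_k\to0 .
\]

If $\bar\theta\notin\cP$, then by Lemma~\ref{lem:drift}(a) we may choose $U$ and $c$ with $H_B\ge c\sqrt B$ on $U$. The sum is then at least $c\sum_k\eta_k\ge c\|\theta_{t_j}-\theta_{r_j}\|$, which does not tend to zero.

If $\bar\theta\in\cP$, we use $\sum_{k=r_j}^{t_j-1}\gamma_k\to0$. Conflict avoidance gives $h_B(\theta,e_i)\ge-\sqrt B\,\E\|\hG_B(\theta)-G(\theta)\|$. By Assumption~\ref{ass:noise} and compactness, this is bounded below on $U$ for large $B$. Applying \eqref{eq:path} to each $l_i$ now gives $l(\theta')\le l(\bar\theta)$. Since $\theta'\ne\bar\theta$, this contradicts condition (1).
\end{proof}

\subsection{Least Squares}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
(i) The transformed losses $u_\beta(l_i)$ have gradients $l_i^{-\beta}g_i$, where $g_i=\Sigma(\theta-a_i)$. So $\cP$ is the convex hull of the $a_i$, and affine independence gives Assumption~\ref{ass:rank}. Condition (1) of Theorem~\ref{thm:potential} holds because the $l_i$ are strictly convex and $u_\beta$ is strictly increasing.

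Fix a task and drop its index. The residual $r=x^\top\theta-y$ has variance $2l$, and $\E[rx]=g$. Hence $x=gr/(2l)+x'$, where $x'$ is Gaussian, independent of $r$, and has covariance $\Sigma-gg^\top/(2l)$. This covariance is positive definite, because $g^\top\Sigma^{-1}g=2l-\sigma^2<2l$.

Let $Q=\hat l/l$, which has the law $\chi^2_B/B$. Conditioning on the residuals of the batch gives the exact representation
\[
\nabla u_\beta(\hat l)=l^{-\beta}\Big(Q^{1-\beta}g+Q^{1/2-\beta}B^{-1/2}\,(2l\Sigma-gg^\top)^{1/2}\zeta\Big),
\]
where $\zeta$ is standard Gaussian and independent of $Q$. In particular, the estimate has full support. For each fixed real $p$ and large $B$,
\[
\E Q^p=(2/B)^p\,\Gamma(B/2+p)/\Gamma(B/2)=1+O(1/B).
\]
So $\sqrt B(Q^{1-\beta}-1)$ and $Q^{1/2-\beta}$ have bounded second moments for large $B$. They converge in law to $\mathcal N(0,2(1-\beta)^2)$ and to $1$, respectively. Assumption~\ref{ass:noise} therefore holds, with independent columns of covariance
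\[
l^{-2\beta}\big(2l\Sigma-gg^\top+2(1-\beta)^2gg^\top\big)\succ0 .
\]

On $\cP$ we have $P_\theta g=0$. Thus condition (2) holds with $S_\theta=2P_\theta\Sigma P_\theta$ and $s_i=l_i^{1-2\beta}$, which is a smooth function of $u_\beta(l_i)$. The hidden objective has gradient
\[
\sum_i l_i^{-(1-2\beta)\alpha/(1+\alpha)}\,l_i^{-\beta}g_i=\sum_il_i^{-b}g_i=\nabla\Phi_b .
\]
The case $\beta=0$ satisfies Assumption~\ref{ass:convex}, and other values of $\beta$ only rescale the columns. Lemma~\ref{lem:bounded} gives boundedness, and Theorem~\ref{thm:potential} gives (i).

(ii) Since $\sigma_i>0$, the function $\sqrt{l_i}$ is positive, strictly convex and coercive. If $b\le1/2$, the same is true of its power $2(1-b)\ge1$. So $\theta^\star_b$ is the only critical point of $\Phi_b$, and convergence follows from (i).

For a constant batch size, let $\Omega$ be a closed ball that contains $\theta_b^\star$ and a neighborhood of the ball in Lemma~\ref{lem:bounded}. By Step~1 of the previous proof, every point other than $\theta^\star_b$ is a descent point for $\Phi_b$. Apply Lemma~\ref{lem:trap}(i), with $a'>\min\Phi_b$ chosen so that $\{\Phi_b\le a'\}$ lies within $\epsilon$ of $\theta_b^\star$.

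(iii) Every critical point has the form $xe_1$ with $|x|<1$. There $2l_1=(1+x)^2+\sigma^2$ and $2l_2=(1-x)^2+\sigma^2$. The derivative of $\Phi_b(xe_1)$ is $(1+x)l_1^{-b}-(1-x)l_2^{-b}$, which has the sign of the odd function
\[
\varphi(x)=\log\frac{1+x}{1-x}-b\log\frac{l_1}{l_2}.
\]
With $y=1-x^2$, direct differentiation gives
\[
2y\,l_1l_2\,\varphi'(x)=(1-2b)y^2-2(1+b)\sigma^2y+\sigma^4+4\sigma^2 .
\]
The right side is strictly decreasing in $y\in[0,1]$. It is positive at $y=0$, and equals $(1+\sigma^2)(1-2b+\sigma^2)<0$ at $y=1$. So on $[0,1)$, the function $\varphi$ starts at $0$, decreases, and then increases to $+\infty$. It has exactly one positive zero $x^\star$.

The critical points are therefore $0$ and $\pm x^\star e_1$. The iterates are bounded and their steps tend to zero, so their set of accumulation points is connected. By (i), they converge to one of these three points.

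The points $\pm x^\star e_1$ are strict local minima along the axis, and $\Phi_b$ strictly increases with the distance from the axis. Hence they are strict local minima in $\R^m$. Lemma~\ref{lem:trap}(ii), applied to a small ball around either point, shows that each is the limit with positive probability.

Finally, for fixed $x\in(0,1)$ we have $\varphi(x)\to(1-2b)\log\frac{1+x}{1-x}<0$ as $\sigma\to0$. Thus $x^\star\to1$, and $(l_1,l_2)\to(2,0)$ at $x^\star e_1$. At the origin, both losses equal $(1+\sigma^2)/2$.
\end{proof}

\end{document}
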